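# Subspace Learning From Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy detectors with an unknown increasing response reveal only the order of their readings. We determine how much this order says about a low-rank covariance matrix. From the ranking of $m\gtrsim nr$ Gaussian energy measurements, a semidefinite program recovers an $n\times n$ covariance matrix of rank $r$, up to scale, with relative error $O(nr/m^2)$. More generally, $N$ comparisons arranged in any regular graph on these detectors give error $O(nr/N)$, however heavily the detectors are reused. No choice of sketching vectors or estimator improves this order. If each comparison is flipped with probability $p$, the optimal error becomes $nr/((1-2p)^2N)$, and it is attained by convex programming once $m\gtrsim nr\log m/(1-2p)^2$. For Toeplitz matrices, $nr$ is replaced in the upper bounds by $r\log^2 n$, with no frequency separation. The same argument proves the $m^{-4}$ mean squared error observed numerically for frame permutation quantization.

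## I. Introduction

Chi and Fu [1] showed that the principal subspace of a data stream can be learned from sensors that each compare two random energy projections and report the winner. Such a sensor needs no threshold. In designing a network of them, three costs have to be weighed:

- **Calibration:** inexpensive detectors have unknown gains and nonlinear responses. Comparisons are unaffected by a common increasing distortion, and a finer quantizer should keep this property.
- **Hardware:** each energy measurement requires its own filter and detector, whereas comparing two existing readings is cheap.
- **Communication:** ideally, the number of bits grows only logarithmically with the required accuracy.

These costs suggest comparing every detector with many others. The resulting bits are strongly dependent. When $m$ readings are fully ranked, their $\binom m2$ comparisons contain at most $m\log_2m$ bits. We show that they are nevertheless as informative, up to a constant, as $\binom m2$ comparisons made with fresh detectors.

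### A. Contributions of this paper

Consider $N$ comparisons among $m\gtrsim nr$ detectors, each detector being used equally often. A semidefinite program recovers the normalized covariance matrix with error $O(nr/N)$, without logarithmic factors or dependence on the condition number (Theorem 1). A matching lower bound holds for arbitrary sketching vectors (Theorem 4). For well-conditioned matrices, the Frobenius error of the estimated projector, divided by $\sqrt r$, has the following order.

| Comparisons among $m$ detectors | Error |
|---|---|
| Disjoint pairs, bound of [1] | $r\sqrt{n\log n/m}$ |
| Rankings within groups of size $g\ge2$ | $nr/(mg)$, optimal |
| One ranking of all readings | $nr/m^2$, optimal |

In particular, $O(nr)$ uncalibrated detectors give any accuracy $\varepsilon\in[1/(nr),1/2]$ using $O(nr\log(1/\varepsilon))$ bits. For small $\varepsilon$, this is the order needed just to describe the subspace.

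We also treat Toeplitz matrices of every rank (Theorem 2), all low-rank matrices simultaneously (Theorem 3), randomly flipped comparisons (Theorem 5), and rankings of linear measurements (Theorem 6).

### B. Related work

Energy comparisons were used for phase retrieval by Mroueh and Rosasco [2], and for general rank in [1]. The latter paper leaves open the recovery of the covariance matrix itself, guarantees for Toeplitz matrices of rank above one, and quantization beyond one bit. With calibrated real-valued energies, $O(nr)$ measurements suffice, or $r\,\mathrm{polylog}(n)$ in the Toeplitz case [3].

For independent one-bit measurements, the optimal decay is $1/m$ up to logarithms, both in compressed sensing [4], [5] and in phase retrieval with a known threshold [6]. The recent work [7] retains only the index of the largest intensity. General guarantees for an unknown link function decay as $m^{-1/2}$ [8], and they allow much more noise than our fast rate does. Estimation by rank agreement was studied by Han [9]. Ordinal embedding [10] concerns a different family of ranked quadratic measurements.

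The closest precedent for our rate is frame permutation quantization, due to Nguyen, Goyal and Varshney [11]. They encode a vector by the order of its frame coefficients, and observe in simulations that a recursive decoder has mean squared error of order $m^{-4}$. We are not aware of an earlier proof of this rate with the correct dependence on dimension, or of an analogue for energy measurements.

Several of our tools are borrowed. The normalization in our program follows Plan and Vershynin [12], and the uniform estimate uses Mendelson's small-ball method [13]. For flipped bits we combine localization [14] with the leaky hinge loss, as used in [15]. The lower bound uses cell counting, as in [4], and Kane's rotation argument [16]. The main new steps are a small-ball estimate conditional on the exact energies, and its application to a large matching of nearly tied detectors.

### C. Organization of this paper and notations

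Section II introduces the measurements. Section III gives the estimator, its guarantees and the lower bound. Sections IV and V treat flips and linear measurements, and Section VI concludes. The longer proofs are in the appendices.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle X,Y\rangle=\mathrm{Tr}(XY)$ for Hermitian matrices. The subexponential norm is $\|\cdot\|_{\psi_1}$, and $x_+=\max(x,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. Throughout, $n\ge2$.

## II. Ranking-Based Sampling Strategy

Let $\Sigma\succeq0$ be an $n\times n$ matrix of rank at most $r$. Its scale cannot be recovered, so we set $\|\Sigma\|_F=1$. Fix a simple graph on $\{1,\dots,m\}$ with $N$ edges and maximum degree $k$, and orient its edges arbitrarily. For a regular graph, $N/k=m/2$.

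> **Algorithm 1: Ranking-based sampling**
> 1. Detector $i$ draws $a_i\sim\mathcal{CN}(0,I)$, known to the fusion center.
> 2. It outputs $f(a_i^H\Sigma a_i+w_i)$, where $f$ is unknown and strictly increasing.
> 3. For each edge $ij$, one bit reports which output is larger.

The pairs $(a_i,w_i)$ are independent across detectors, and the analog errors satisfy $|w_i|\le\sigma$. A perfect matching gives the scheme of [1]. A union of cliques describes sensors that each rank their own detectors, and then $f$ may differ between sensors.

If all detectors average the same snapshots of a rank-$r$ stream, we may take $\sigma=0$ and let $\Sigma$ be the normalized sample covariance. With at least $r$ Gaussian snapshots, its range is exactly the principal subspace.

Define
$$A_i=a_ia_i^H-I,\qquad e_i=\langle A_i,\Sigma\rangle,\qquad W_{ij}=A_i-A_j,\qquad y_{ij}=\mathrm{sign}(e_i-e_j).$$
The received bits are
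$$z_{ij}=\zeta_{ij}\,\mathrm{sign}(e_i-e_j+w_i-w_j).$$
The signs $\zeta_{ij}$ are independent of each other and of the detectors, and equal $-1$ with probability $p<1/2$. Put $q=1-2p$.

### A. Which comparisons are informative?

About $N\varepsilon$ edges have an energy gap of order $\varepsilon$, and a perturbation of size $\varepsilon$ may reverse them. Selecting these edges conditions on rare events. The next lemma, proved in Appendix B, shows that this leaves enough randomness in every other direction.

**Lemma 1.** There is $c_0\in(0,1/18]$ with the following property. Let $X$ be Hermitian with $\|X\|_F=1$, and let $e=\langle A_1,X\rangle$. For almost every $t\in[-c_0,c_0]$ and every Hermitian $H$ with $\|H\|_F=1$:

(a) The density of $e$ is at most $1$ everywhere, and at least $c_0$ at $t$.

(b) $\mathbb E[\exp(c_0|\langle A_1,H\rangle|)\mid e=t]\le2$. This also holds without conditioning.

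(c) If $\langle H,X\rangle=0$, then $\mathbb P(\langle A_1,H\rangle\ge c_0\mid e=t)\ge c_0$.

## III. Covariance Estimators and Performance Guarantees

### A. The convex estimator

Let $\mathcal S$ be the space of all Hermitian matrices, or of Hermitian Toeplitz matrices, and assume $\Sigma\in\mathcal S$. Set $d=nr$ in the first case and $d=r\log^2(en)$ in the second. We use the surrogate matrix of [1],
$$J=\frac1{qN}\sum_{ij}z_{ij}W_{ij},$$
only to fix the scale. When $p=0$, let $\widehat X$ solve
$$\min_{X\in\mathcal S}\|X\|_*\quad\text{s.t.}\quad\langle J,X\rangle=1,\qquad z_{ij}\langle W_{ij},X\rangle\ge-12\sigma\ \text{ for all edges},\tag{1}$$
and put $\widehat\Sigma=\widehat X/\|\widehat X\|_F$. This semidefinite program does not use $r$. For $\sigma=0$ it has no parameters.

The structure of $\mathcal S$ enters the analysis only through the following lemma.

**Lemma 2.** Let $h=6n$ in the general case and $h=10\log(en)$ in the Toeplitz case. There are $\beta\ge1$ and a finite set $\mathcal B$ of Hermitian matrices of Frobenius norm at most $\beta$ such that $\log(2|\mathcal B|)\le h$, $r\beta^2h\le Cd$, and
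$$|\langle Y,H\rangle|\le\|Y\|_{\mathcal B}\|H\|_*,\qquad\text{where }\|Y\|_{\mathcal B}=\max_{B\in\mathcal B}|\langle Y,B\rangle|,$$
for all Hermitian $Y$ and all $H\in\mathcal S$.

Write $H_\perp=H-\langle H,\Sigma\rangle\Sigma$, and define
$$\mathcal K=\{H\in\mathcal S:\ \|H\|_F=1,\ \|H\|_*\le6\sqrt r,\ \|H_\perp\|_F\ge1/16\}.$$
The next lemma confines the direction of the error to $\mathcal K$.

**Lemma 3.** Let $\sigma\le1/80$ and $N/k\ge Cd/q^2$. With probability at least $1-e^{-h}$, we have $1/6\le\langle J,\Sigma\rangle\le3/2$, and every nonzero $H\in\mathcal S$ with
$$\langle J,H\rangle=0,\qquad\|\Sigma+H\|_*\le\|\Sigma\|_*+\tfrac12\|H\|_*\tag{2}$$
satisfies $H/\|H\|_F\in\mathcal K$.

Both lemmas are proved in Appendix C.

### B. Accuracy of the convex estimator

Put $\gamma=c_0/40$. Call an edge $ij$ an *$\varepsilon$-tie* if
$$|e_i|,|e_j|\le c_0/2,\qquad\gamma\varepsilon/2\le|e_i-e_j|\le\gamma\varepsilon.$$
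Our central estimate, proved in Appendix D, says that every direction in $\mathcal K$ reverses many ties.

**Lemma 4.** Let $0<\varepsilon\le1$, and suppose that $M=\min\{N\varepsilon,N/k\}\ge C_1d$. With probability at least $1-4e^{-c_1M}$, for every $H\in\mathcal K$ at least $c_1N\varepsilon$ of the $\varepsilon$-ties satisfy
$$y_{ij}\langle W_{ij},\Sigma+\varepsilon H\rangle\le-\gamma\varepsilon.\tag{3}$$

**Theorem 1.** Fix $\Sigma$, and let $\mathcal S$ be the space of Hermitian matrices. Suppose $p=0$, $\sigma\le1/80$ and $N/k\ge Cnr$. With probability at least $1-e^{-n}$, program (1) is feasible and every solution satisfies
$$\|\widehat\Sigma-\Sigma\|_F\le C\left(\frac{nr}N+\sigma\right).$$
In particular, the exact ranking of $m\ge Cnr$ energies gives error at most $Cnr/m^2$.

*Proof.* Take $\varepsilon=C(d/N+\sigma)$. Choose the constants so that $\gamma\varepsilon>18\sigma$, $M\ge C_1d$ and $4e^{-c_1M}\le e^{-h}$. Work on the event of Lemma 3, and put $\alpha=\langle J,\Sigma\rangle$.

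A bit can differ from $y_{ij}$ only if $|e_i-e_j|\le2\sigma$. Hence $z_{ij}\langle W_{ij},\Sigma\rangle\ge-2\sigma$, and $\Sigma/\alpha$ is feasible. The error bound is trivial if $\varepsilon>1$, so assume $\varepsilon\le1$ and that the event of Lemma 4 also holds.

Write $\alpha\widehat X=\Sigma+H$. Then
$$\langle J,H\rangle=0,\qquad\|\Sigma+H\|_*\le\|\Sigma\|_*,\qquad z_{ij}\langle W_{ij},\Sigma+H\rangle\ge-18\sigma.$$
These conditions are convex in $H$ and hold at $H=0$. If $\|H\|_F\ge\varepsilon$, we can therefore shrink $H$ to norm $\varepsilon$ and preserve them. By Lemma 3, $H/\varepsilon\in\mathcal K$.

Lemma 4 now gives a tie with $y_{ij}\langle W_{ij},\Sigma+H\rangle\le-\gamma\varepsilon<-18\sigma$. Its gap exceeds $2\sigma$, so $z_{ij}=y_{ij}$, a contradiction. Thus $\|\widehat\Sigma-\Sigma\|_F\le2\|H\|_F<2\varepsilon$, except with probability $2e^{-h}$. ∎

Suppose $\Sigma$ has rank $r$ and condition number $\kappa=\lambda_1/\lambda_r$. Let $P$ and $\widehat P$ project onto the top $r$ eigenvectors of $\Sigma$ and $\widehat\Sigma$. Then
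$$\tfrac{\lambda_r}2\|P-\widehat P\|_F^2\le\langle\Sigma,P-\widehat P\rangle\le\langle\Sigma-\widehat\Sigma,P-\widehat P\rangle.$$
Since $\lambda_r\ge1/(\kappa\sqrt r)$, Theorem 1 gives
$$\frac{\|\widehat P-P\|_F}{\sqrt r}\le C\kappa\left(\frac{nr}N+\sigma\right).\tag{4}$$

**Remark:** Groups of $g$ detectors give $N=m(g-1)/2$ comparisons and transmit $O(m\log g)$ bits. Taking $m\asymp nr$ and $g\asymp1/\varepsilon$ gives the bit count in Section I-A.

### C. Toeplitz covariance matrices of any rank

The proof of Theorem 1 was written in terms of $d$ and $h$, so it also proves the following.

**Theorem 2.** Let $\Sigma$ be Toeplitz, and solve (1) over Hermitian Toeplitz matrices. Suppose $p=0$, $\sigma\le1/80$ and $N/k\ge Cr\log^2(en)$. With probability at least $1-n^{-10}$,
$$\|\widehat\Sigma-\Sigma\|_F\le C\left(\frac{r\log^2(en)}N+\sigma\right).$$

Nothing is assumed about the locations or powers of the spectral lines. For a matching, this gives the rank-$r$ guarantee missing from [1], with the same measurements but a different estimator. Even for $r=1$, the number of bits for accuracy $\varepsilon$ falls from order $\varepsilon^{-2}\log^4n$ to $\varepsilon^{-1}\log^2n$.

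### D. A uniform guarantee

Let $\mathcal R$ be the set of positive semidefinite matrices of rank at most $r$ and unit Frobenius norm. Let $\mathrm{dis}(\Sigma,X)$ be the fraction of edges on which $\langle W_{ij},\Sigma\rangle$ and $\langle W_{ij},X\rangle$ have different signs. For the complete graph, this is the normalized Kendall distance between two rankings.

**Theorem 3.** If $N/k\ge Cnr\log m$, then with probability at least $1-e^{-nr}$,
$$\|X-\Sigma\|_F\le C\left(\mathrm{dis}(\Sigma,X)+\frac{nr\log m}N\right)\qquad\text{for all }\Sigma,X\in\mathcal R.$$

The proof is in Appendix E. Suppose an adversary chooses $\Sigma$ after seeing the sketches and then corrupts a fraction $\eta$ of the bits. A best-fitting $X\in\mathcal R$ has $\mathrm{dis}(\Sigma,X)\le2\eta$, so its error is $O(\eta+nr\log m/N)$. We do not claim that this best fit is efficiently computable.

### E. Optimality

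**Theorem 4.** Let $r\le n/2$, $\sigma=0$ and $0\le p<1/2$. Take any sketching vectors and any graph with $N$ edges, deterministic or drawn independently of $\Sigma$. For every estimator $\widehat P$, there is a rank-$r$ covariance matrix with $\kappa\le C$ such that, with probability at least $1/2$,
$$\frac{\|\widehat P-P\|_F}{\sqrt r}\ge c\min\left\{1,\frac{nr}{q^2N}\right\}.$$

The proof is in Appendix F. By the argument for (4), the same lower bound holds for $\|\widehat\Sigma-\Sigma\|_F$. An exact ranking determines all comparisons, so even an adaptive choice of pairs among fixed detectors cannot beat $nr/m^2$.

## IV. Successive Refinement with Flipped Comparisons

With flips, the constraints in (1) exclude the true matrix. We replace them with a convex loss, and apply it to edges that are nearly tied under the current estimate. Here $p$ and $r$ are known.

Let $s_0$ be a large absolute constant, and set
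$$\varepsilon_*=\frac d{q^2N},\qquad L=\lceil\log_2\log(1/\varepsilon_*)\rceil,\qquad s_l=s_0(l+1)^2.$$
Define target accuracies by $\varepsilon_{L+1}=1$ and $\varepsilon_l=s_l^5\sqrt{\varepsilon_*\varepsilon_{l+1}}$.

> **Algorithm 2: Refinement on near ties**
>
> Choose disjoint vertex sets $V_0,\dots,V_L$, independently of the data, such that $V_l$ spans $N_l\ge N/s_l^2$ edges. Form $J$ from the subgraph on $V_0$, and set $X_{L+1}=0$. For $l=L,\dots,1$:
> 1. Put $u_i=\langle A_i,X_{l+1}\rangle$ and $\tau=s_l\varepsilon_{l+1}$. An edge inside $V_l$ is a *candidate* if $|u_i|,|u_j|\le c_0$ and $|u_i-u_j|\le\tau$.
> 2. Let $F$ consist of the candidates whose endpoints each meet at most $1+s_lk\tau$ candidates.
> 3. Put $\lambda=s_l^3\sqrt{dN_l\varepsilon_{l+1}/r}$. Over $X\in\mathcal S$ with $\langle J,X\rangle=1$, minimize
> $$\mathcal L(X)=\sum_{ij\in F}\big(q|\langle W_{ij},X\rangle|-z_{ij}\langle W_{ij},X\rangle\big)+\lambda\|X\|_*.$$
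> 4. Let $X_l$ be a minimizer, rescaled to unit Frobenius norm.
>
> Output $X_1$.

**Theorem 5.** Fix $\Sigma\in\mathcal S$, for either choice of $\mathcal S$. Suppose $\sigma=0$ and $N/k\ge Cd\log m/q^2$. Algorithm 2 solves $O(\log\log m)$ convex programs and, with probability at least $0.9$,
$$\|X_1-\Sigma\|_F\le\frac{Cd}{(1-2p)^2N}.$$

The proof is in Appendix G. For general low-rank matrices, the error matches Theorem 4 in $n$, $r$, $N$ and $p$.

## V. Rankings of Linear Measurements

Now let the readings be $f(a_i^Tx+w_i)$, where $x\in\mathbb R^n$ is a unit vector. Assume that the $a_i$ are i.i.d., with mean zero, identity covariance and log-concave two-dimensional marginals. This includes all isotropic log-concave laws, and the uniform law on the sphere of radius $\sqrt n$ for $n\ge4$.

**Theorem 6.** (a) Let $m\ge Cn$. Let $R$ be the supremum of $\|x'-x\|_2$ over unit vectors $x'$ for which $(a_i^Tx')_i$ and $(a_i^Tx)_i$ have the same ranking. Then
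$$\mathbb E R^2\le Cn^2/m^4.$$

(b) If $x$ is $r$-sparse, the bounds of Theorems 2 and 5 hold with the $\ell_1$ norm in place of the nuclear norm, and $r\log(en)$ in place of $r\log^2(en)$.

Part (a) proves the rate observed in [11], for every consistent decoder of the direction. Part (b) gives compressed sensing through an unknown increasing nonlinearity, with error $O(r\log n/m^2)$, by linear programming.

*Proof.* Set $A_i=a_i$ and $\mathcal S=\mathbb R^n$. Lemma 1 follows from Fact 1 below, applied to one- and two-dimensional marginals. The remaining proofs use only isotropy, Lemmas 1 and 2, the bound $\|\Sigma\|_*\le\sqrt r$, and the implication from (2) to $\|H\|_*\le6\sqrt r\|H\|_F$.

For (b), take $\mathcal B$ to be the coordinate vectors, with $\beta=1$ and $h=10\log(en)$. The last implication follows as in Appendix C, by splitting $H$ on and off the support of $x$.

For (a), replace the nuclear norm by the Euclidean norm, take $r=1$, and let $\mathcal B$ be twice a $1/2$-net of the sphere. Lemma 4 then holds with $d=n$.

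The vectors with the same ranking as $x$ form a convex cone that excludes $-x$. If $R>\varepsilon$ and $\varepsilon\le1$, this cone contains a unit vector $x+\varepsilon H$ with $\|H\|_2=1$. Then $\|H_\perp\|_2\ge\sqrt3/2$, so $H\in\mathcal K$, and no edge satisfies (3). Hence
$$\mathbb P(R>\varepsilon)\le4e^{-c_1\min(N\varepsilon,\,m/2)}\qquad\text{for }C_1n/N\le\varepsilon\le1.$$
Integrating, with $R\le2$ and $N=\binom m2$, gives $\mathbb ER^2\le Cn^2/N^2+Ce^{-cm}\le Cn^2/m^4$. ∎

## VI. Conclusions

Once there are $Cnr$ detectors, the optimal accuracy of a regular comparison scheme is determined by its number of comparisons. A full ranking therefore gives error of order $nr/m^2$ without thresholds or calibration. Our guarantee reaches this rate when the analog error is of at most the same order. The best averaging of larger random analog errors, and the correct logarithmic factor for Toeplitz matrices, are not settled here.

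## Appendix A: Supporting Lemmas

We use symmetrization, contraction and bounded differences in their standard forms [17], together with the following facts.

**Fact 1** ([18], [19]). A log-concave density $g$ on $\mathbb R$ or $\mathbb R^2$, with mean zero and identity covariance, satisfies $g(x)\ge c$ for $\|x\|_2\le1/9$, and $g(x)\le Ce^{-c\|x\|_2}$ everywhere. On $\mathbb R$, also $g\le1$.

**Fact 2** (Bernstein). If $\mathbb EY=0$ and $\|Y\|_{\psi_1}\le K$, then $\mathbb Ee^{\theta Y}\le e^{CK^2\theta^2}$ for $|\theta|\le c/K$. Consequently, let $Y_i$ be independent centered matrices with $\|\langle Y_i,H\rangle\|_{\psi_1}\le C\|H\|_F$ for all $H$. For deterministic weights $\eta_i$, a union bound over $\mathcal B$ gives
$$\mathbb E\Big\|\sum_i\eta_iY_i\Big\|_{\mathcal B}\le C\beta\big(\sqrt h\,\|\eta\|_2+h\|\eta\|_\infty\big).\tag{5}$$

**Fact 3** ([20]). Let $\nu\ge0$ be a function of independent variables. Suppose that $\nu_v$ does not depend on the $v$th variable, that $0\le\nu-\nu_v\le1$, and that $\sum_v(\nu-\nu_v)\le3\nu$. Then $\mathbb P(\nu\le\mathbb E\nu/2)\le e^{-c\mathbb E\nu}$.

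**Fact 4** ([21]). A family of $N$ real polynomials of degree at most two in $D$ variables has at most $(8e\max\{1,N/D\})^D$ strict sign patterns.

**Fact 5** (Fano; see [22]). If every ball of radius $t$ has prior probability at most $\alpha<1$, then any estimator has error at most $t$ with probability at most $(I+\log2)/\log(1/\alpha)$. Here $I$ is the mutual information between the parameter and the data.

## Appendix B: Proof of Lemma 1

Write $A=aa^H-I$. If $H$ has eigenvalues $h_\ell$, then $\langle A,H\rangle$ has the law of $\sum_\ell h_\ell(\xi_\ell-1)$, where the $\xi_\ell$ are independent standard exponentials. It is centered and log-concave, with variance $\|H\|_F^2$. Fact 1 gives (a).

Let $g$ be the density of $e$. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $e=t$, where $|t|\le1/18$. It suffices to treat a countable dense set of matrices $H$ and pass to limits.

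**Part (b).** Put $Y=\langle A,H\rangle$ and $\theta=\pm1/2$. Then
$$\mathbb Ee^{\theta Y}=\prod_\ell\frac{e^{-\theta h_\ell}}{1-\theta h_\ell}\le e^{1/4}.$$
Tilting by $e^{\theta Y}$ changes the law of $a$ to $\mathcal{CN}(0,K)$, where $K=(I-\theta H)^{-1}\succeq\frac23I$. Under this law, $e$ is log-concave with standard deviation $\|K^{1/2}XK^{1/2}\|_F\ge2/3$. Its density is therefore at most $3/2$. Equivalently,
$$g(t)\,\mathbb E_te^{\theta Y}\le\tfrac32\,\mathbb Ee^{\theta Y}.$$
Thus $\mathbb E_te^{|Y|/2}\le C$, and Jensen's inequality gives (b) for small $c_0$.

**Part (c).** By unitary invariance, take $X=\mathrm{diag}(x_\ell)$. Put $\xi_\ell=|a_\ell|^2$. We first show that
$$\mathbb P_t(\xi_\ell\le v)\le Cv\qquad\text{for }0\le v\le1/4.\tag{6}$$
Write $e=x_\ell(\xi_\ell-1)+e'$. The variable $e'$ is independent of $\xi_\ell$, centered and log-concave, with standard deviation $b=(1-x_\ell^2)^{1/2}$. If $b=0$, then $e=t$ forces $\xi_\ell>1/4$.

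Otherwise, it suffices to bound the density of $e'$ at $t-x_\ell(v-1)$, uniformly in $v\in[0,1/4]$. If $|x_\ell|\le1/2$, this density is at most $1/b\le2$. If $|x_\ell|>1/2$, the point has modulus at least $1/4$, and Fact 1 gives the bound $Cb^{-1}e^{-c/b}\le C$. This proves (6), and hence $\mathbb E_t[\xi_\ell\xi_{\ell'}]\ge c$.

Split $H=H_{\rm d}+H_{\rm o}$ into its diagonal and off-diagonal parts, and correspondingly $Y=Y_{\rm d}+Y_{\rm o}$. The phases of $a$ are independent of $\xi$, so
$$\mathbb E[Y_{\rm o}\mid\xi]=0,\qquad\mathbb E[Y_{\rm o}^2\mid\xi]=\sum_{\ell\ne\ell'}|H_{\ell\ell'}|^2\xi_\ell\xi_{\ell'}.$$
Therefore $\mathbb E_tY_{\rm o}^2\ge c\|H_{\rm o}\|_F^2$. The fourth-moment bound from (b) and Hölder's inequality give $\mathbb E_t|Y_{\rm o}|\ge c\|H_{\rm o}\|_F$. It follows that
$$\mathbb E_tY_+\ge\tfrac12\mathbb E_t|Y_{\rm o}|-\mathbb E_t|Y_{\rm d}|\ge c\|H_{\rm o}\|_F-C\|H_{\rm d}\|_F.$$

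Next, $\langle H_{\rm d},X\rangle=0$. If $H_{\rm d}\ne0$, the pair $(e,Y_{\rm d}/\|H_{\rm d}\|_F)$ is isotropic and log-concave. By Fact 1, the conditional density of its second coordinate is at least $c$ on $[0,1/18]$. Jensen's inequality over the phases gives
$$\mathbb E_tY_+\ge\mathbb E_t(Y_{\rm d})_+\ge c\|H_{\rm d}\|_F.$$
Since $\|H_{\rm d}\|_F^2+\|H_{\rm o}\|_F^2=1$, the last two displays imply $\mathbb E_tY_+\ge c$. Also $\mathbb E_tY^2\le C$. The Paley–Zygmund inequality proves (c), after decreasing $c_0$. ∎

## Appendix C: Proofs of Lemmas 2 and 3

**Lemma 2.** In the general case, take $\mathcal B=\{2uu^H\}$, where $u$ ranges over a $1/4$-net of the unit sphere with at most $9^{2n}$ points. Then $\|Y\|\le\|Y\|_{\mathcal B}$, and $\beta=2$.

In the Toeplitz case, let $\mathcal T(Y)$ be obtained by averaging each diagonal of $Y$. Then $|\langle Y,H\rangle|\le\|\mathcal T(Y)\|\,\|H\|_*$. The norm of $\mathcal T(Y)$ is at most the maximum modulus of its symbol,
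$$\sum_{\ell,\ell'}\frac{Y_{\ell\ell'}e^{\mathrm i(\ell-\ell')\omega}}{n-|\ell-\ell'|}=:\langle Y,B_\omega\rangle.$$
Here $\|B_\omega\|_F^2=\sum_{|j|<n}(n-|j|)^{-1}\le2\log(en)$. The symbol is a trigonometric polynomial of degree less than $n$. By Bernstein's derivative inequality, its maximum modulus is at most twice that on $7n$ equally spaced points. Take $\mathcal B=\{2B_\omega\}$ on this grid. ∎

**Lemma 3.** Let $\bar J=\mathbb EJ$. Isotropy gives $\|\bar J\|_F\le\sqrt2$. The density of $e_i-e_j$ is at most $1$, so $\mathbb E|e_i-e_j|\ge1/4$. Consequently,
$$\langle\bar J,\Sigma\rangle\ge1/4-4\sigma\ge1/5.$$

For $B\in\mathcal B$, each term $z_{ij}\langle W_{ij},B\rangle/q$ has subexponential norm at most $C\beta/q$. Following [23], partition the edges into $2k$ matchings, some possibly empty. Terms within a matching are independent. Hölder's inequality and Fact 2 give
$$\mathbb Ee^{\theta N\langle J-\bar J,B\rangle}\le e^{CkN\theta^2\beta^2/q^2}\qquad\text{for }|\theta|\le cq/(k\beta).$$
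Hence $\|J-\bar J\|_{\mathcal B}\le1/(60\sqrt r)$, except with probability
$$2|\mathcal B|\exp\!\big(-cq^2N/(kr\beta^2)\big)\le e^{-h}.$$
Since $\|\Sigma\|_*\le\sqrt r$, the bounds on $\langle J,\Sigma\rangle$ follow.

Let $H$ satisfy (2), and let $Q$ project onto $\ker\Sigma$. Put $H_2=QHQ$ and $H_1=H-H_2$, so that $H_1$ has rank at most $2r$. We have
$$\|\Sigma+H\|_*\ge\|\Sigma\|_*+\|H_2\|_*-\|H_1\|_*.$$
Thus (2) gives $\|H_2\|_*\le3\|H_1\|_*$, and $\|H\|_*\le4\sqrt{2r}\|H\|_F\le6\sqrt r\|H\|_F$.

Finally, write $H=t\Sigma+H_\perp$. Since $\langle J,H\rangle=0$, we have $|\langle\bar J,H\rangle|\le\|H\|_F/10$. Therefore
$$|t|/5\le\sqrt2\|H_\perp\|_F+(|t|+\|H_\perp\|_F)/10.$$
This gives $|t|\le(10\sqrt2+1)\|H_\perp\|_F$, and so $\|H\|_F\le16\|H_\perp\|_F$. ∎

## Appendix D: Proof of Lemma 4

**Step 1: a matching of ties.** Put $\delta=\gamma\varepsilon$. Give each edge an independent coin with heads probability $b=\min\{1,1/(4k\delta)\}$. Mark an edge if it is an $\varepsilon$-tie and its coin shows heads. Let $\nu$ be the size of a maximum matching of marked edges.

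By Lemma 1(a), an edge is marked with probability at least $c_0^3b\delta/2$. Given its endpoint energies and its coin, each adjacent edge is marked with probability at most $b\delta$. There are at most $2k$ adjacent edges, so a marked edge is isolated with conditional probability at least $1/2$. Isolated marked edges form a matching, whence
$$\mathbb E\nu\ge c_0^3Nb\delta/4\ge cM.$$

Deleting one vertex or one edge lowers $\nu$ by at most one. It can do so only if that vertex or edge belongs to a fixed maximum matching, which leaves $3\nu$ possibilities. Fact 3, applied to the energies and coins, shows that
$$\nu\ge c_0^3Nb\delta/8\ge cM\tag{7}$$
except with probability $e^{-cM}$.

**Step 2: all directions at once.** Condition on energies and coins satisfying (7), and fix a maximum matching. For its edges, write $V_1,\dots,V_\nu$ for the matrices $-y_{ij}W_{ij}$. They are conditionally independent, and $-\delta\le\langle V_l,\Sigma\rangle\le0$.

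Fix $H\in\mathcal K$. Apply Lemma 1(c) in the direction $H_\perp$ at the lower-energy endpoint, and in the direction $-H_\perp$ at the other. With probability at least $c_0^2$,
$$\langle V_l,H\rangle\ge2c_0/16-\delta\ge4\gamma.$$
Let $\psi$ equal $0$ below $2\gamma$ and $1$ above $4\gamma$, and be linear in between. Then $\mathbb E\psi(\langle V_l,H\rangle)\ge c_0^2$. Define
$$S=\sup_{H\in\mathcal K}\sum_l\big[\mathbb E\psi(\langle V_l,H\rangle)-\psi(\langle V_l,H\rangle)\big].$$
Let $\rho_l$ be independent uniform signs. Symmetrization, contraction, Lemmas 1(b) and 2, and (5) give
$$\mathbb ES\le\frac{6\sqrt r}\gamma\,\mathbb E\Big\|\sum_l\rho_lV_l\Big\|_{\mathcal B}\le C(\sqrt{\nu d}+d)\le c_0^2\nu/4,$$
provided $C_1$ is large. By bounded differences, $S\le c_0^2\nu/2$ except with probability $e^{-c\nu}$.

On this event, every $H\in\mathcal K$ has at least $c_0^2\nu/2$ matched edges with $\langle V_l,H\rangle\ge2\gamma$. Each of them satisfies $\langle V_l,\Sigma+\varepsilon H\rangle\ge\gamma\varepsilon$, which is (3).

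**Step 3: removing the coins.** Let $T(H)$ be the set of ties satisfying (3). It does not depend on the coins. We have shown that, except with probability $2e^{-cM}$, every $T(H)$ contains at least $cNb\varepsilon$ edges showing heads.

By Markov's inequality, outside a set of sketches of probability $4e^{-cM}$, this event has probability at least $1/2$ over the coins. For such sketches, averaging over the coins gives $b|T(H)|\ge cNb\varepsilon/2$ for every $H\in\mathcal K$. ∎

## Appendix E: Proof of Theorem 3

Note that $m\ge2N/k\ge Cnr$. Factor the members of $\mathcal R$ as $UU^H$, and cover a ball in $\mathbb C^{n\times r}$. This yields an $m^{-4}$-net of $\mathcal R$, contained in $\mathcal R$, of size $e^{Cnr\log m}$.

Put $\bar\varepsilon=C'nr\log m/N$, with $C'$ large. Apply Lemma 4 at every net point and every dyadic $\varepsilon\in[\bar\varepsilon,1]$. Require also that $\|a_i\|_2^2\le m/2$ for all $i$, which fails with probability at most $m2^ne^{-m/4}$. For large constants, all these events hold with probability at least $1-e^{-nr}$. In particular, $\|W_{ij}\|_F\le m$.

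Given $\Sigma,X\in\mathcal R$, let $\Sigma_0$ be a net point nearest to $\Sigma$, and put $H=X-\Sigma_0$. If $\|H\|_F<2\bar\varepsilon$, we are done. Otherwise, choose a dyadic $\varepsilon\le1$ with $\|H\|_F/2\le\varepsilon\le\|H\|_F$.

The matrix $H$ has rank at most $2r$. Since $\langle X,\Sigma_0\rangle\ge0$, its component orthogonal to $\Sigma_0$ has norm at least $\|H\|_F/\sqrt2$. Thus Lemma 4 applies at $\Sigma_0$ in the direction $H/\|H\|_F$.

The resulting $c_1N\varepsilon$ ties are reversed at distance $\varepsilon$ along this direction, and hence also at $X$. Their gaps at $\Sigma_0$ are at least $\gamma\varepsilon/2>m^{-3}$, so they have the same signs at $\Sigma$ as at $\Sigma_0$. Therefore $\mathrm{dis}(\Sigma,X)\ge c_1\|H\|_F/2$, which proves the claim. ∎

## Appendix F: Proof of Theorem 4

The prior below does not depend on the sketches or the graph, so we may condition on them. Let $Z\in\mathbb C^{(n-r)\times r}$ have independent $\mathcal{CN}(0,1/(n-r))$ entries. It has $D=2r(n-r)\ge nr$ real coordinates. Bounding its density by the maximum gives
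$$\sup_{Z'}\mathbb P(\|Z-Z'\|_F\le t\sqrt r)\le(2t)^D.\tag{8}$$

Put $U_Z=\binom{I_r}{Z}$. Take $\Sigma$ proportional to $U_ZU_Z^H$, with range projector $P_Z$. Since $\mathbb E\|Z\|\le C$, there is an absolute $K$ such that $\|Z\|\le K$ with probability at least $0.9$. On this event, $\kappa\le1+K^2$.

For $\|Z\|,\|Z'\|\le K$, the identity $[-Z\ \ I](P_{Z'}-P_Z)U_{Z'}=Z'-Z$ gives
$$\|Z-Z'\|_F\le(1+K^2)\|P_Z-P_{Z'}\|_F.$$
Choose $\widehat Z$, with $\|\widehat Z\|\le K$, to minimize $\|P_{\widehat Z}-\widehat P\|_F$. Then $\|\widehat Z-Z\|_F\le C\|\widehat P-P_Z\|_F$ whenever $\|Z\|\le K$. Put $\theta=\min\{1,D/(q^2N)\}$. It suffices to show that every estimator satisfies
$$\mathbb P(\|\widehat Z-Z\|_F\le c\theta\sqrt r)\le1/4.\tag{9}$$
Each unflipped bit is the sign of a polynomial of degree at most two in $Z$. Identically zero polynomials carry no information, and we discard them.

**Case $q\ge1/2$.** Reveal the unflipped bits, and condition on the flips and on any randomness in the estimator. By Fact 4, the estimator takes at most $(8e\max\{1,N/D\})^D$ values, outside a null set. A union bound using (8) proves (9).

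**Case $q<1/2$.** Write $Z=Z_0\cos\theta+Z_1\sin\theta$, where $Z_0,Z_1$ are independent copies of the prior, and reveal $Z_0$. Along the path $\varphi\mapsto Z_0\cos\varphi+Z_1\sin\varphi$, each polynomial almost surely has at most four zeros per period. The path is stationary. Hence the signs at $Z_0$ and at $Z$ differ with probability at most $2\theta/\pi$.

Comparing the law of the received bits at $Z$ with their law at $Z_0$ gives
$$I(Z_1;z\mid Z_0)\le N\theta\,q\log\frac{1+q}{1-q}\le3D.$$
By (8) and Fact 5, an estimate of $Z_1$ has error at most $c\sqrt r$ with probability at most $1/4$, for small $c$. Since $\sin\theta\ge\theta/2$, this proves (9). ∎

## Appendix G: Proof of Theorem 5

**Parameters.** Since $\varepsilon_*\ge m^{-2}$, we have $L=O(\log\log m)$. Choose the constant in the hypothesis after $s_0$. Then
$$q^2N/(kd)\ge s_L^{12},\qquad hk\log m\le N.$$
In particular, $\varepsilon_*\le s_L^{-12}$. Downward induction on $l$ gives
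$$s_l^{10}\varepsilon_*\le\varepsilon_l\le\varepsilon_{l+1},\qquad\varepsilon_l\le1/s_L\qquad(1\le l\le L).$$
Unrolling the recursion yields
$$\varepsilon_1/\varepsilon_*=\varepsilon_*^{-2^{-L}}\prod_{l=1}^Ls_l^{5\cdot2^{1-l}}\le Cs_0^{10}.$$

To find the vertex sets, assign each vertex independently to $V_l$ with probability $b_l=1/((l+1)(l+2))$, and discard unassigned vertices. The count $N_l$ has mean $b_l^2N$ and variance at most $2kb_l^2N$. By Chebyshev's inequality, all counts satisfy $N_l\ge b_l^2N/2\ge N/s_l^2$ with probability at least $1/2$. Repeat until they do.

Lemma 3 applies on $V_0$, and we condition on its event. We show that if $\|X_{l+1}-\Sigma\|_F\le\varepsilon_{l+1}$, then $\|X_l-\Sigma\|_F\le\varepsilon_l$ except with probability $C/s_l$. The constants below do not depend on $s_0$, so summing these probabilities proves the theorem.

Condition on the earlier stages, which are independent of the sketches and flips inside $V_l$. Write $s=s_l$ and $\varepsilon=\varepsilon_l/2$. Given one endpoint, an edge is a candidate with probability at most $2\tau$. For $l<L$ this follows from Lemma 1(a), and for $l=L$ it holds because $\tau\ge1$.

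**Step 1: $F$ retains most ties.** For $l=L$, the set $F$ contains every edge of the subgraph. For $l<L$, we have $\tau\le1$. Condition on the true endpoint energies of an $\varepsilon$-tie. By Lemma 1(b) and Markov's inequality,
$$|u_i-e_i|,\ |u_j-e_j|\le c_0\tau/4$$
except with probability $C/s$. These inequalities make the tie a candidate.

Given its two sketches, each endpoint meets at most $2k\tau$ other candidates in expectation. The degree restriction therefore removes it with probability at most $4/s$. Thus the expected number of ties outside $F$ is at most $CN_l\varepsilon/s$.

Lemma 4 applies to the subgraph with $M\ge s^8d/2$. Combining it with Markov's inequality shows that, except with probability $C/s$,
$$\sum_{ij\in F}\big(-y_{ij}\langle W_{ij},\Sigma+\varepsilon H\rangle\big)_+\ge\tfrac12c_1\gamma N_l\varepsilon^2\qquad\text{for all }H\in\mathcal K.\tag{10}$$

**Step 2: the noise.** Put $\Xi=\sum_F(z_{ij}-qy_{ij})W_{ij}$. Symmetrization, conditional on the sketches, gives
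$$\mathbb E\|\Xi\|_{\mathcal B}\le2\,\mathbb E\Big\|\sum_F\rho_{ij}W_{ij}\Big\|_{\mathcal B},$$
where the $\rho_{ij}$ are independent uniform signs.

Now condition only on the $u_i$. This fixes $F$ and leaves the $A_i$ independent. Lemma 1(b) applies at every endpoint of $F$, in its unconditional form when $l=L$. In particular, $\mu_i=\mathbb E[A_i\mid u_i]$ satisfies $\|\mu_i\|_F\le C$. Write
$$\sum_F\rho_{ij}W_{ij}=\sum_F\rho_{ij}(\mu_i-\mu_j)+\sum_i\eta_i(A_i-\mu_i),$$
where $\eta_i$ is the oriented sum of the signs on the edges of $F$ at $i$.

We have $\mathbb E\|\eta\|_2^2=2|F|$. Each $\eta_i$ has at most $1+sk\tau$ terms. The trivial bound when $sk\tau\le1$, and Hoeffding's inequality otherwise, give $\mathbb E\|\eta\|_\infty\le C(1+\sqrt{sk\tau\log m})$.

Apply (5) to both sums, conditioning on the signs in the second. Since $\mathbb E|F|\le2N_l\tau$,
$$\mathbb E\|\Xi\|_{\mathcal B}\le C\beta\big(\sqrt{hN_l\tau}+h+h\sqrt{sk\tau\log m}\big)\le C\beta s^{3/2}\sqrt{hN_l\tau}\le C\lambda/s.$$
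Here we used $h\le N_l\tau$ and $hk\log m\le s^2N_l$. Hence $\|\Xi\|_{\mathcal B}\le\lambda/2$ except with probability $C/s$.

**Step 3: the minimizer.** The loss can be written as
$$\mathcal L(X)=2q\sum_F\big(-y_{ij}\langle W_{ij},X\rangle\big)_+-\langle\Xi,X\rangle+\lambda\|X\|_*.$$
On the event of Step 2 it is at least $\lambda\|X\|_*/2$ on $\mathcal S$, so a minimizer $\widehat X$ exists. Write $\langle J,\Sigma\rangle\widehat X=\Sigma+H$. Then $\langle J,H\rangle=0$, and positive homogeneity gives $\mathcal L(\Sigma+H)\le\mathcal L(\Sigma)$.

Suppose $\|H\|_F\ge\varepsilon$. By convexity we may shrink $H$ to norm $\varepsilon$, and then
$$2q\sum_F\big(-y_{ij}\langle W_{ij},\Sigma+H\rangle\big)_++\lambda\|\Sigma+H\|_*\le\lambda\|\Sigma\|_*+\tfrac\lambda2\|H\|_*.$$
Thus (2) holds, and $H/\varepsilon\in\mathcal K$. The first term is at most $\frac32\lambda\|H\|_*\le9\lambda\sqrt r\,\varepsilon$. Comparing with (10),
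$$\varepsilon\le\frac{C\lambda\sqrt r}{qN_l}\le Cs^4\sqrt{\varepsilon_*\varepsilon_{l+1}}\le\frac{C\varepsilon}s.$$
This is impossible for large $s_0$. Therefore $\|X_l-\Sigma\|_F\le2\|H\|_F\le\varepsilon_l$. ∎
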